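\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}

\title{Agenda Control in Staged NLHF:\\ Only a Majority Favorite Is Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference data for post-training often arrive in stages, with the output of one stage serving as the reference for the next. Holliday, Lesnikowski, and Maura-Rivero showed that two such updates by Nash Learning from Human Feedback (NLHF) need not commute. In this paper, we ask how much power this gives to someone who controls only the order of a large dataset. Our results hold at every regularization strength. First, we show that a candidate's probability tends to one under every order if and only if a majority ranks the candidate first. If fewer than half do, some order drives the probability to zero, even for a Condorcet winner with overwhelming margins. Second, we prove a chaos theorem: for a broad class of electorates, a single order sends any finite list of distinct reference distributions arbitrarily close to any list of targets. With three candidates, and apart from boundary cases, this happens at all regularization strengths exactly when no candidate is ranked first or last by a majority. Finally, we determine which smooth invertible transformations of the reference can be approximated by staged NLHF. With at least three candidates, they are exactly those that preserve orientation and do not expand volume in log-odds coordinates, and data in which all margins are zero suffice to approximate all of them.
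\end{abstract}

\section{Introduction}

Post-training a language model on the feedback of annotators who disagree requires settling their disagreements in some way. Nash Learning from Human Feedback (NLHF) (\citealt{munos2024}) does so by solving a regularized game whose payoffs are majority margins. Part of its appeal is that as regularization vanishes, it selects a Condorcet winner whenever there is one (\citealt{maura2025}). That guarantee, however, concerns an update on all of the feedback at once.

\citet{hlm2026} treat post-training methods as \textit{reference-dependent probabilistic voting rules}, which makes it possible to study successive updates. They prove that updates by Direct Preference Optimization (DPO) commute, while updates by NLHF do not, and they find large two-stage order effects in real data. In this paper, we ask for the full extent of these effects. Suppose a scheduler must use every annotator's ranking exactly once and may not alter any of them. \textit{Which outcomes can the scheduler bring about, and which guarantees survive every order?}

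We give three answers. The only candidates who are safe from the scheduler are those ranked first by a majority (Theorem~\ref{safe}). For many electorates, including some with a strong Condorcet winner, the scheduler can approximate any outcome, and can do so for several base models at once with a different target for each (Theorems~\ref{chaos} and~\ref{three}). And when all references are considered simultaneously, the only constraints on staged NLHF concern orientation and volume (Theorem~\ref{volume}).

The classical model for such results is the chaos theorem of \citet{mckelvey1976}. But agendas of pairwise majority votes cannot defeat a Condorcet winner, whereas our scheduler can. Ordering attacks on stochastic gradient descent were introduced by \citet{shumailov2021}, and iterated alignment with a fixed preference matrix is studied by \citet{tiapkin2025} and \citet{chen2026}. Mathematically, the closest work concerns controllability of replicator dynamics (\citealt{raju2020}) and of ensembles and diffeomorphisms (\citealt{agrachev2022,agrachev2026}). There the controller modulates vector fields in continuous time. Here there are finitely many updates of a fixed size, reversing a ranking does not undo its update, and the data dictate how often each update is used. We borrow the Lie bracket method from control theory, the study of volume in log-odds coordinates from \citet{eshel1983} and \citet{cheung2020}, and a way of pairing voters from the Plurality Veto rule of \citet{kizilkaya2022}.

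The proofs appear in Appendix~\ref{Proofs}.

\section{Formal framework}

Fix a set $X$ of $m\geq 2$ \textit{candidates}. Let $\Delta$ be the set of lotteries on $X$ and $\Delta^\circ$ the set of those with full support. A \textit{ranking} $\sigma$ is a weak order on $X$, and $\bar\sigma$ is its reverse. Let $M_\sigma(x,y)$ be $1$, $0$, or $-1$ according as $\sigma$ puts $x$ above, level with, or below $y$. A \textit{profile} $\R$ is a nonempty finite multiset of rankings, one for each voter, and its \textit{margin matrix} $M_\R$ is the average of their matrices. We write $N\R$ for the profile with $N$ copies of each voter, and $\E$ for the profile in which each linear order occurs once.

Candidates $x,y$ are \textit{tied} in $\R$ if $M_\R(x,y)=0$, and $x$ is a \textit{Condorcet winner} if $M_\R(x,y)>0$ for all $y\neq x$. In a profile of linear orders, a \textit{majority favorite} (resp.~\textit{majority loser}) is a candidate ranked first (resp.~last) by more than half of the voters.

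\subsection{NLHF}

Fix a regularization parameter $\tau>0$, and let $\lambda=1/(2\tau)$.

\begin{definition}
For a profile $\R$ and reference $\rho\in\Delta^\circ$, $\mathrm{NLHF}_\tau(\R,\rho)$ is the unique $\pi\in\Delta^\circ$ with
\begin{equation}\label{fixed}
\pi(x)\propto\rho(x)\exp\bigl(\lambda (M_\R\pi)_x\bigr).
\end{equation}
\end{definition}

Existence and uniqueness hold for every skew-symmetric matrix with entries in $[-1,1]$ (\citealt[Prop.~1]{munos2024}; see \citealt[\S 2.2]{hlm2026} for this form).

Choose a \textit{base candidate} $o$, and let $Y=X\setminus\{o\}$ and $d=m-1$. The \textit{log-odds coordinates} $u_y=\log(\rho(y)/\rho(o))$ identify $\Delta^\circ$ with $\mathbb{R}^d$. Let $\omega(u)=\sum_{y\in Y}e^{u_y}$ be the odds against $o$, and let $p(u)_y=e^{u_y}/(1+\omega(u))$. For a margin matrix $M$ and $y,w\in Y$, define
\[b(y)=M(y,o)\quad\text{ and }\quad\Gamma(y,w)=M(o,y)+M(y,w)+M(w,o).\]
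The matrix $\Gamma$ is skew-symmetric. Its entries are the cyclic sums that determine the monotonicity threshold of \citet{hlm2026}. Dividing \eqref{fixed} for $y$ by \eqref{fixed} for $o$ and substituting $\pi(o)=1-\sum_{w\in Y}\pi(w)$ shows that the update sends $u$ to the solution $u'$ of
\begin{equation}\label{coords}
u'=u+\lambda b+\lambda\Gamma p(u').
\end{equation}
If $\Gamma=0$, the update is a translation, and such updates commute. This is the case when $m=2$ or when every ranking has at most two levels.

\subsection{Schedules}

\begin{definition}
For a ranking $\sigma$, let $T_\sigma(\rho)$ be the NLHF update of $\rho$ by the one-voter profile $\sigma$. A \textit{schedule} is a finite sequence $\s=\sigma_1\cdots\sigma_n$ of rankings, and $T_\s=T_{\sigma_n}\circ\cdots\circ T_{\sigma_1}$. A \textit{schedule of} a profile lists each of its voters exactly once. A schedule is \textit{balanced} if every ranking occurs in it as often as its reverse.
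\end{definition}

\begin{remark}
One-voter stages are a convenience. Adding a pair of opposite linear orders to each stage divides its margins by $3$, which only rescales $\tau$, so our results apply to these batches too. Such batches have strongly connected comparison graphs, so DPO is defined on them, and its output does not depend on their order (\citealt[\S 3.3]{hlm2026}).
\end{remark}

\section{Analysis of order effects}

\subsection{Safety}

If we update repeatedly on the whole profile, the probability of a Condorcet winner tends to $1$ (see Lemma~\ref{odds}). We first ask which candidates keep this guarantee when the voters are scheduled.

\begin{theorem}\label{safe}
Let $\R$ be a profile of $n$ linear orders, $n_a$ of which rank $a$ first. Fix $\tau>0$ and $\rho\in\Delta^\circ$, and let $P_N$ be the minimum of $T_\s(\rho)(a)$ over all schedules $\s$ of $N\R$. As $N\to\infty$:
\begin{enumerate}
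\item if $n_a>n/2$, then $P_N\to1$;
\item if $n_a=n/2$, then $P_N$ stays bounded away from $0$ and $1$;
\item if $n_a<n/2$, then $P_N\to0$, and $P_N=O(e^{-\lambda N})$ if $n$ is odd.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\R$ consist of $abc$, $bac$, and $cab$, so $a$ is the Condorcet winner and the Borda winner. The schedule $(cab)^N(abc)^N(bac)^N$ gives $b$ probability $1-O(e^{-\lambda N})$. The reason is that NLHF scores candidates against the current policy. The first block concentrates the policy on $c$ and lowers $a$ and $b$ at the same rate. The second block raises $a$ and $b$ at the same rate, since both beat $c$. Although all $2N$ of these voters prefer $a$ to $b$, their net effect on the log-odds is bounded, and the third block decides the outcome.
\end{example}

In general, a voter can be canceled against a second voter whose favorite is the first voter's least favorite among the candidates still in contention. This is the pairing used in Plurality Veto, and it yields an explicit schedule that does not depend on $\rho$ or $\tau$.

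\begin{corollary}\label{super}
Let $m\geq3$ and $\theta_m=1-\frac{1}{2(m-1)}$. If $a$ is preferred to each other candidate by more than a fraction $\theta_m$ of the voters, then $P_N\to1$. For every $\theta<\theta_m$, there is a profile in which $a$ is preferred to each other candidate by more than a fraction $\theta$, and yet $P_N\to0$.
\end{corollary}

Thus, with four completions per prompt, winning every pairwise comparison with 83\% of the vote is not enough.

\subsection{Chaos}

Next we turn from eliminating a candidate to choosing the outcome.

\begin{definition}
A profile $\R$ is \textit{chaotic at} $\tau$ if the following holds for all $k\geq1$, distinct references $\rho_1,\dots,\rho_k\in\Delta^\circ$, targets $\pi_1,\dots,\pi_k\in\Delta$, and $\varepsilon>0$: for all sufficiently large $N$, there is a schedule $\s$ of $N\R$ such that $T_\s(\rho_j)$ is within total variation distance $\varepsilon$ of $\pi_j$ for every $j$.
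\end{definition}

Note that one schedule must serve all the references. For instance, two base models trained on the same data in the same order can be made to exchange their policies, up to $\varepsilon$.

\begin{definition}
A profile $\R$ of linear orders is \textit{divided} if some multiple of $\R$ can be partitioned into one copy of $\E$ and further groups, in each of which some candidate is tied with every other candidate.
\end{definition}

\begin{theorem}\label{chaos}
If $m\geq3$, every divided profile is chaotic at every $\tau>0$.
\end{theorem}

Since different groups may have different tied candidates, divided profiles are plentiful.

\begin{proposition}\label{divided}
Let $m\geq 3$.
\begin{enumerate}
\item Every profile of linear orders whose ranking frequencies are sufficiently close to uniform is divided. Hence a profile of $n$ independent, uniformly random linear orders is divided with probability tending to $1$.
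\item For every $\theta<\theta_m$, there is a divided profile in which one candidate is preferred to each other candidate by more than a fraction $\theta$ of the voters.
\end{enumerate}
\end{proposition}

For three candidates, we obtain a characterization.

\begin{theorem}\label{three}
Let $m=3$, and let $\R$ be a profile of an odd number of linear orders in which all six linear orders occur. Then $\R$ is chaotic at every $\tau>0$ if and only if it has neither a majority favorite nor a majority loser.
\end{theorem}

\subsection{Volume}

Theorem~\ref{chaos} leaves no constraint on what a schedule can do to finitely many references. Constraints do appear when we consider the whole map $\rho\mapsto T_\s(\rho)$. Below, Jacobians are computed in log-odds coordinates; their determinants do not depend on the base candidate.

\begin{theorem}\label{volume}
Let $m\geq3$ and $\tau>0$. For a smooth diffeomorphism $\varphi$ of $\Delta^\circ$, the following are equivalent:
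\begin{enumerate}
\item $\varphi$ is a locally uniform limit of compositions of NLHF updates, with arbitrary profiles and regularization parameters;
\item $\varphi$ is a locally uniform limit of maps $T_\s$, for balanced schedules $\s$ of weak orders at the given $\tau$;
\item $0<\det D\varphi\leq1$ everywhere.
\end{enumerate}
\end{theorem}

\begin{example}
Ordering data in which all margins are zero can approximate any even permutation of the candidates' probabilities. When $m$ is odd, it can approximate the reversal $\pi(x)\propto1/\rho(x)$. It can approximate the flattening $\pi(x)\propto\rho(x)^\theta$ for $0<\theta<1$, but no data at all can approximate the sharpening with $\theta>1$. By comparison, a composition of DPO updates is always a translation in log-odds coordinates.
\end{example}

\section{Conclusion}

We have measured the non-commutativity of NLHF by the control it gives to a scheduler. Under an adversarial order, the protection that NLHF offers to Condorcet winners shrinks to majority favorites, and for divided electorates the order can decide everything. Unlike the failure of monotonicity, which disappears for $\tau\geq3/8$ (\citealt{hlm2026}), these effects are not removed by stronger regularization.

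Our results concern exact updates and worst-case orders. The schedules behind Theorem~\ref{safe} are simple, but we have not bounded the length of those behind Theorems~\ref{chaos} and~\ref{volume}. We also leave open the effect of random shuffling and the characterization of chaotic profiles with four or more candidates.

\appendix
\section{Appendix}
\subsection{Proofs}\label{Proofs}

Throughout, $|\cdot|$ is the supremum norm, $\one$ is the all-ones vector, $\e_y$ is a unit vector, and $e^u$ is the vector with entries $e^{u_y}$. We write $b_\sigma$ and $\Gamma_\sigma$ for the terms of \eqref{coords} belonging to $\sigma$, so $b_{\bar\sigma}=-b_\sigma$ and $\Gamma_{\bar\sigma}=-\Gamma_\sigma$.

\subsubsection{Proofs for NLHF updates}

By \eqref{fixed}, an update with output $\pi$ changes the log-ratio of $x$ to $y$ by $\lambda((M\pi)_x-(M\pi)_y)$. In particular, $|u'-u|\leq2\lambda$ in \eqref{coords}. If a linear order $\sigma$ puts $x$ above $y$, then for every lottery $\pi$,
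\begin{equation}\label{ratio}
(M_\sigma\pi)_x-(M_\sigma\pi)_y\geq\pi(x)+\pi(y),
\end{equation}
because $M_\sigma(x,z)-M_\sigma(y,z)$ is nonnegative for all $z$ and equals $1$ for $z\in\{x,y\}$.

Let $\ell_a(\pi)=\log\frac{\pi(a)}{1-\pi(a)}$. Our first lemma gives the exact change in this quantity.

\begin{lemma}\label{odds}
Let $\pi$ be the update of $\rho$ by a margin matrix $M$, and let $q$ and $q'$ be $\rho$ and $\pi$ conditioned on $X\setminus\{a\}$. Then
\[\ell_a(\pi)-\ell_a(\rho)=\lambda\sum_{y\neq a}q'(y)M(a,y)+\KL(q'\|q),\]
and $0\leq\KL(q'\|q)\leq\lambda^2/2$.
\end{lemma}

\begin{proof}
Let $\mu=\sum_{y\neq a}q'(y)M(a,y)$. By \eqref{fixed}, there is a constant $h$ with $\log(\pi(x)/\rho(x))=\lambda(M\pi)_x-h$ for all $x$. Taking $x=a$, and separately averaging over $x\sim q'$ using skew-symmetry, we obtain
\[\log\frac{\pi(a)}{\rho(a)}=\lambda(1-\pi(a))\mu-h\quad\text{ and }\quad\log\frac{1-\pi(a)}{1-\rho(a)}+\KL(q'\|q)=-\lambda\pi(a)\mu-h.\]
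Subtracting yields the identity. For the bound, $q'\propto qe^g$ with $|g|\leq\lambda$. Where $q_t\propto qe^{tg}$, we have $\KL(q'\|q)=\int_0^1t\,\mathrm{Var}_{q_t}(g)\,dt\leq\lambda^2/2$.
\end{proof}

When the policy is concentrated on $o$, updates are nearly translations. Given a schedule $\sigma_1\cdots\sigma_n$ and a starting point $u^0$, let $u^t$ be the point reached after $t$ updates. Define the \textit{nominal path} by $v^t=u^0+\lambda\sum_{j\leq t}b_{\sigma_j}$ and the \textit{exposure} by $\delta=\sum_{t=1}^n\omega(v^t)$.

\begin{lemma}\label{shadow}
There are $C,\delta_0>0$, depending only on $\lambda$, such that if $\delta\leq\delta_0$, then $|u^t-v^t|\leq C\delta$ for all $t$, and
\[\Bigl|u^n-v^n-\lambda\sum_{t=1}^n\Gamma_{\sigma_t}e^{v^t}\Bigr|\leq C\delta^2.\]
\end{lemma}

\begin{proof}
By \eqref{coords}, $u^t-v^t=\lambda\sum_{j\leq t}\Gamma_{\sigma_j}p(u^j)$. Suppose $|u^j-v^j|\leq1$ for all $j<t$. Then $|u^j-v^j|\leq1+3\lambda$ for all $j\leq t$, so the entries of $p(u^j)$ sum to at most $e^{1+3\lambda}\omega(v^j)$. The entries of $\Gamma_{\sigma_j}$ lie in $[-3,3]$, so $|u^t-v^t|\leq3\lambda e^{1+3\lambda}\delta$, which is at most $1$ for small $\delta_0$. The first claim follows by induction. It implies $p(u^t)_y=e^{v^t_y}(1+O(\delta))$, and summing over $t$ gives the second.
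\end{proof}

\subsubsection{Proofs for safety}

In this subsection, constants may depend on $\R$, $\rho$, and $\tau$, but not on $N$. We begin with the cancellation of two blocks of voters.

\begin{lemma}\label{cancel}
Let $z\in S\subseteq X$. Suppose the linear order $\sigma$ ranks $z$ first, and the linear order $\sigma'$ ranks $z$ last among the members of $S$. For every $c>0$, there is a $c'>0$ such that for all $N$, if $\pi\in\Delta^\circ$ gives each member of $S$ probability at least $c$, then $T_{\sigma^N(\sigma')^N}(\pi)$ gives each member of $S$ probability at least $c'$.
\end{lemma}

\begin{proof}
Use $z$ as the base candidate, and let $u^0$ represent $\pi$. Then $\omega(u^0)\leq1/c$, and $u^0_y\geq\log c$ for $y\in S\setminus\{z\}$. By Lemma~\ref{odds}, $\omega(u^t)\leq e^{-\lambda t}/c$ for $t\leq N$. Since $b_\sigma=-\one$, summing \eqref{coords} gives $u^N=u^0-\lambda N\one+O(1)$.

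From $u^N$, the first $N-h$ updates by $\sigma'$ have exposure $O(e^{-\lambda h})$, since each raises every nominal coordinate by at most $\lambda$. Fix a constant $h$ for which this is at most $\delta_0$. Lemma~\ref{shadow} applies to these updates, and the last $h$ updates move the point by at most $2\lambda h$. Hence
\[u^{2N}=u^0+\lambda N(b_{\sigma'}-\one)+O(1),\]
which also holds trivially for $N\leq h$. We have $b_{\sigma'}(y)\leq1$, with equality for $y\in S\setminus\{z\}$. So all coordinates of $u^{2N}$ are bounded above, and those in $S\setminus\{z\}$ are bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{safe}]
By Lemma~\ref{odds}, a voter who ranks $a$ first raises $\ell_a$ by at least $\lambda$, and any other voter lowers it by at most $\lambda$. Thus, every schedule of $N\R$ satisfies
\[\ell_a(T_\s(\rho))\geq\ell_a(\rho)+\lambda N(2n_a-n).\]
This proves part 1 and the lower bound in part 2.

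Now assume $n_a\leq n/2$. We build a schedule in rounds, each of which uses two voters of $\R$:
\begin{enumerate}
\item Choose an unused voter $j$, taking one who ranks $a$ first if possible.
\item Let $S$ be the set of candidates other than $a$ that are ranked first by an unused voter other than $j$. Let $z$ be $j$'s least preferred member of $S$, and let $i\neq j$ be an unused voter who ranks $z$ first.
\item Schedule the $N$ copies of $i$ and then the $N$ copies of $j$.
\end{enumerate}
The set $S$ is nonempty whenever at least two voters are unused and at most half of the unused voters rank $a$ first. Each round's set $S$ is contained in that of the previous round. Since $\rho$ has full support and there are at most $n/2$ rounds, Lemma~\ref{cancel} shows inductively that after each round, the members of its set $S$ have probability bounded below by a positive constant.

If $n_a=n/2$, each round uses exactly one voter who ranks $a$ first, so we can continue until no voters remain. The last set $S$ is nonempty and omits $a$, which proves part 2.

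If $n_a<n/2$, we continue as long as at least three voters are unused. It remains true after each round that fewer than half of the unused voters rank $a$ first. So we are left with one or two voters, none of whom ranks $a$ first, and their favorites have probability at least some constant $c>0$. If they have a single favorite $z$, as they do when $n$ is odd, then scheduling their copies raises $\ell_z$ by at least $\lambda N$. Hence $P_N=O(e^{-\lambda N})$.

Otherwise two rankings $\sigma,\sigma'$ remain, with distinct favorites $z,z'$, and we finish with $(\sigma\sigma')^N$. By Lemma~\ref{odds}, a repetition of $\sigma\sigma'$ does not lower $\ell_{z'}$. It raises $\ell_z$ by at least $\KL(q'\|q)$, where $q$ and $q'$ are the lotteries conditioned on $X\setminus\{z\}$ before and after its $\sigma$-update. So both $z$ and $z'$ have probability at least $c$ after every repetition, and the total increase in $\ell_z$ is bounded.

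Therefore some repetition has $\KL(q'\|q)=O(1/N)$, and then $|q'-q|=O(N^{-1/2})$ by Pinsker's inequality. Since $q(z')\geq c$, we have $\log(q'(z')/q(z'))=O(N^{-1/2})$. After this $\sigma$-update, $z'$ has probability at least $c'=ce^{-\lambda}$. By \eqref{ratio}, the update changes the log-ratio of any $y\notin\{z,z'\}$ to $z'$ by at least $\lambda c'$ in absolute value. Thus, for large $N$, $|\log(q'(y)/q(y))|\geq\lambda c'/2$, so
\[(1-e^{-\lambda c'/2})\,q(y)\leq|q'(y)-q(y)|=O(N^{-1/2}).\]
Hence $z$ and $z'$ together have probability $1-O(N^{-1/2})$ at the start of this repetition. Their total never decreases from one repetition to the next, so $P_N\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{super}]
Under the first hypothesis, a union bound over the $m-1$ other candidates shows that $a$ is a majority favorite. For the second claim, take for each $z\neq a$ a group of $k$ voters who rank $z$ first and $a$ second, and add $k(m-1)-1$ voters who rank $a$ first. Then $n_a<n/2$, while the fraction preferring $a$ to any given $z$ tends to $\theta_m$ as $k\to\infty$.
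\end{proof}

\subsubsection{Proofs for chaos}

The proof of Theorem~\ref{chaos} has three steps. First, we show that while the policy is concentrated on one candidate, balanced schedules can simulate any volume-preserving flow (Lemmas~\ref{saturate} and~\ref{divfree}). Second, we show that moving into and out of that region has a well-defined invertible effect in the limit (Lemma~\ref{inout}). Third, we use up the remaining voters at places where they have almost no effect.

Assume $d\geq2$, and identify $Y$ with $\{1,\dots,d\}$. For $L\in\mathbb{N}$, define
\[T_\s^{[L]}(u)=T_\s(u-L\lambda\one)+L\lambda\one.\]

\begin{definition}
A continuous map $f$ is \textit{$\varepsilon$-attainable} on a compact set $K\subseteq\mathbb{R}^d$ if for all sufficiently large $L$, there is a balanced schedule $\s$ of linear orders with $|T^{[L]}_\s-f|\leq\varepsilon$ on $K$. It is \textit{attainable} on $K$ if this holds for all $\varepsilon>0$. A smooth vector field on $\mathbb{R}^d$ is \textit{available} if for all $t\geq0$, its time-$t$ flow is attainable on every compact set on which it is defined. We say \textit{weakly} attainable or available when the schedules may contain weak orders.
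\end{definition}

Concatenating schedules at a common $L$ composes the maps $T^{[L]}_\s$. So if $g$ is attainable on $K$ and $f$ is attainable on a compact neighborhood of $g(K)$, then $f\circ g$ is attainable on $K$. The next lemma adapts the Lie saturation technique (\citealt{jurdjevic1997}).

\begin{lemma}\label{saturate}
The following hold, and they also hold in the weak sense.
\begin{enumerate}
\item Let $V$ be a smooth field. Suppose that for every compact $K$ and $\varepsilon>0$, there are arbitrarily small $\eta>0$ for which $\id+\eta V$ is $\varepsilon\eta$-attainable on $K$. Then $V$ is available.
\item The available fields form a convex cone that contains every smooth locally uniform limit of its members.
\item The fields $V$ such that both $V$ and $-V$ are available form a Lie algebra $\mathfrak g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, take $K$ to be a compact neighborhood of the relevant trajectories up to time $t$, and repeat the given schedule $\lfloor t/\eta\rfloor$ times. This is Euler's method with an additional error of at most $\varepsilon\eta$ per step. By the discrete Gronwall inequality, the total error is $O(\varepsilon+\eta)$, with a constant depending only on $V$, $K$, and $t$. In particular, the iterates stay in $K$ when $\varepsilon$ and $\eta$ are small.

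The other parts follow from part 1. Nonnegative multiples only rescale time. Composing the time-$\eta$ flows of $V$ and $W$ gives $\id+\eta(V+W)+O(\eta^2)$. If $|W-V|\leq\varepsilon/2$ on $K$, then the time-$\eta$ flow of $W$ is within $\varepsilon\eta/2+O(\eta^2)$ of $\id+\eta V$ on $K$. Finally, the commutator of the time-$\sqrt\eta$ flows of $V$ and $W$ is $\id+\eta[V,W]+O(\eta^{3/2})$, where $[V,W]=DW\,V-DV\,W$.
\end{proof}

We now obtain shears from rankings and then generate further fields from shears, as \citet{andersen1990} does for polynomial fields.

\begin{lemma}\label{divfree}
Every smooth divergence-free vector field on $\mathbb{R}^d$ is available.
\end{lemma}

\begin{proof}
\textit{Shears.} Fix $w\in Y$ and $S\subseteq Y\setminus\{w\}$. Let $\sigma$ rank $w$ first and $o$ second. Let $\sigma'$ rank $w$ first, then the members of $S$, then $o$, and then the rest. For a fixed large integer $h$ and $L>h$, let $j=\lceil(L-h)/2\rceil$ and $k=\lfloor(L-h)/2\rfloor$, and consider the balanced schedule
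\[\s=\sigma^j(\sigma')^k(\bar\sigma')^k\bar\sigma^j,\]
started from $v^0=u-L\lambda\one$ with $u$ in a compact set $K$. The nominal path goes out and then retraces its steps. Its $w$-coordinate climbs by $\lambda$ per step to $u_w-h\lambda$. Since $k\leq j$, every other coordinate $y$ stays at or below $u_y-L\lambda$. So the exposure is $O(e^{-h\lambda}+Le^{-L\lambda})$.

An outward step from $v$ to $v'$ with matrix $\Gamma$ and the matching return step together contribute $\Gamma(e^{v'}-e^v)$ to the sum in Lemma~\ref{shadow}. That sum therefore telescopes to
\[\Gamma_\sigma\bigl(e^{v^j}-e^{v^0}\bigr)+\Gamma_{\sigma'}\bigl(e^{v^{j+k}}-e^{v^j}\bigr),\]
which tends uniformly on $K$ to $e^{-h\lambda}e^{u_w}c$ as $L\to\infty$, where $c=\Gamma_{\sigma'}\e_w$. Here $c_w=0$. For $y\neq w$, we have $c_y=M_{\sigma'}(o,y)-1+1$, which is $-1$ for $y\in S$ and $1$ otherwise.

Let $\eta=\lambda e^{-h\lambda}$. By Lemma~\ref{shadow}, the map $u\mapsto u+\eta e^{u_w}c$ is $C_K\eta^2$-attainable on $K$, with $C_K$ independent of $h$. By Lemma~\ref{saturate}, the field $e^{u_w}c$ is available. Averaging over the sets $S$ that omit (resp.~contain) a given $y\neq w$ shows that $e^{u_w}\e_y$ (resp.~$-e^{u_w}\e_y$) is available.

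\textit{Brackets.} Call a nonzero vector $\alpha$ of nonnegative integers \textit{full} if $e^{\alpha\cdot u}v\in\mathfrak g$ for every $v\perp\alpha$. We have just shown that each $\e_i$ is full. Suppose $\alpha$ is full and not a multiple of $\e_i$, and choose $v\perp\e_i$ with $\alpha\cdot v=1$. For $v'\perp\alpha$,
\[[e^{u_i}v,\,e^{\alpha\cdot u}v']=e^{(\alpha+\e_i)\cdot u}(v'-v'_iv).\]
The linear map $v'\mapsto v'-v'_iv$ sends $\alpha^\perp$ into $(\alpha+\e_i)^\perp$. It is injective: if $v'=v'_iv$, then taking the inner product with $\alpha$ gives $v'_i=0$. It is therefore onto, so $\alpha+\e_i$ is full. By induction, every $\alpha$ with $\alpha_1,\alpha_2\geq1$ is full.

\textit{Density.} By the Poincar\'e lemma, a smooth divergence-free field on $\mathbb{R}^d$ is a finite sum of fields $(\partial_jH)\e_i-(\partial_iH)\e_j$ with $H$ smooth. Such a field lies in $\mathfrak g$ when $H=e^{\alpha\cdot u}$ with $\alpha_1,\alpha_2\geq1$. Linear combinations of these exponentials approximate any smooth $H$ in $C^1$ on compact boxes, by the Weierstrass theorem applied to $e^{-u_1-u_2}H$ in the variables $e^{u_1},\dots,e^{u_d}$. Now apply part 2 of Lemma~\ref{saturate}.
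\end{proof}

We will use the following standard fact (\citealt{arens1946}).

\begin{fact}\label{inverse}
If homeomorphisms of $\mathbb{R}^d$ converge locally uniformly to a homeomorphism $f$ of $\mathbb{R}^d$, then their inverses converge locally uniformly to $f^{-1}$.
\end{fact}

Let $\sigma$ be a linear order that ranks $o$ first, and define $A_L=(T_\sigma)^L+L\lambda\one$ and $B_L=(T_{\bar\sigma})^{-L}+L\lambda\one$. These are diffeomorphisms (see Lemma~\ref{jacobian} below), and for every schedule $\s$,
\begin{equation}\label{wrap}
T_{\sigma^L\s\bar\sigma^L}=B_L^{-1}\circ T_\s^{[L]}\circ A_L.
\end{equation}

\begin{lemma}\label{inout}
As $L\to\infty$, $A_L$ and $B_L$ converge locally uniformly to homeomorphisms $A$ and $B$ of $\mathbb{R}^d$.
\end{lemma}

\begin{proof}
Let $F$ be $T_\sigma$ or $T_{\bar\sigma}^{-1}$, and let $F_L=F^L+L\lambda\one$. By \eqref{coords}, $F(u)=u-\lambda\one+r(u)$, where $r(u)$ is $\lambda\Gamma_\sigma p(F(u))$ in the first case and $\lambda\Gamma_\sigma p(u)$ in the second.

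For small $\delta$, on the convex set $\Omega_\delta=\{u\mid\omega(u)\leq\delta\}$ both $r$ and $Dr$ are $O(\omega(u))$, and $\omega(F(u))\leq e^{-\lambda/2}\omega(u)$. Hence $F_L=\id+\sum_{j<L}r\circ F^j$ converges uniformly on $\Omega_\delta$. Moreover, $DF_L$ is a product of the matrices $I+Dr(F^j(u))$, so it is $I+O(\delta)$ uniformly in $L$. Taking $\delta$ small, the limit on $\Omega_\delta$ is $F_\infty=\id+\psi$, where $|\psi|\leq1$ and $\psi$ is $\frac12$-Lipschitz. So $F_\infty$ is injective on $\Omega_\delta$. Its image contains every $v\in\Omega_{\delta/e}$, since $u\mapsto v-\psi(u)$ is a contraction of the closed unit ball around $v$.

By \eqref{ratio}, $F$ lowers every coordinate by at least $\lambda\pi(o)$, where $\pi$ is the lottery at $F(u)$ in the first case and at $u$ in the second. In particular, the probability of $o$ increases along each orbit, so every compact set is carried into $\Omega_\delta$ by some $F^j$. Since $F_{L+j}=F_L\circ F^j+j\lambda\one$, the convergence is locally uniform on $\mathbb{R}^d$, and $F_\infty=F_\infty\circ F^j+j\lambda\one$ for all $j$. As $F$ is a bijection, this identity and the previous paragraph show that $F_\infty$ is a bijection of $\mathbb{R}^d$. It is a homeomorphism by invariance of domain.
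\end{proof}

\begin{lemma}\label{points}
For any distinct $\rho_1,\dots,\rho_k\in\Delta^\circ$ and nonempty open sets $O_1,\dots,O_k\subseteq\Delta^\circ$, there is a balanced schedule $\s^*$ of linear orders with $T_{\s^*}(\rho_j)\in O_j$ for all $j$.
\end{lemma}

\begin{proof}
Pick distinct $\pi_j\in O_j$. Choose linear coordinates on $\mathbb{R}^d$ in which the points $A(\rho_j)$ have distinct first coordinates and the points $B(\pi_j)$ have distinct second coordinates. By interpolation, we can give each $A(\rho_j)$ the coordinates $2,\dots,d$ of $B(\pi_j)$ by adding polynomials in the first coordinate. We can then correct the first coordinate by adding a polynomial in the second. Both maps are time-one flows of divergence-free fields, so by Lemma~\ref{divfree} their composition $f$ is attainable on every compact set. By \eqref{wrap}, Lemma~\ref{inout}, and Fact~\ref{inverse}, balanced schedules approximate $B^{-1}\circ f\circ A$ at the points $\rho_j$, and this map sends $\rho_j$ to $\pi_j$.
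\end{proof}

\begin{proof}[Proof of Theorem~\ref{chaos}]
Let $L=\lceil\sqrt N\rceil$. Suppose a schedule $\s$ consists of $O(N)$ consecutive groups of bounded size, in each of which the same candidate $z$ is tied with all others. Take $z$ as the base candidate and a linear order $\sigma$ with $z$ first, and call $\sigma^L\s\bar\sigma^L$ the \textit{wrapped} version of $\s$. The vectors $b$ sum to zero over each group, so the nominal path of $\s$ from $u-L\lambda\one$ returns to its start and stays within a bounded distance of it. Its exposure is $O(Ne^{-\lambda L})$, which tends to $0$. By Lemma~\ref{shadow}, $T^{[L]}_\s\to\id$ locally uniformly. By \eqref{wrap}, the map of the wrapped schedule converges locally uniformly to the homeomorphism $B^{-1}\circ A$, which depends only on $\sigma$.

Now let $q\R$ be partitioned into $\E$ and groups $\mathbf{G}_1,\dots,\mathbf{G}_g$, each with a candidate tied with all others. Write $N=qN'+r$ with $0\leq r<q$. It suffices to treat each residue $r$ separately. Our schedule has four parts:
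\begin{enumerate}
\item the voters of $r\R$, in a fixed order;
\item for each $i$, the wrapped version of $N'$ consecutive copies of $\mathbf{G}_i$;
\item the wrapped version, at a fixed base candidate, of a list of pairs of opposite linear orders;
\item a balanced schedule $\s^*$ that does not depend on $N'$.
\end{enumerate}
The wrappings and $\s^*$ are balanced and use $O(\sqrt N)$ voters. So for large $N$ they can be drawn from $N'\E$, and what is left of $N'\E$ splits into opposite pairs, which we use in part 3. Thus, we have a schedule of $N\R$.

The map of parts 1--3 converges locally uniformly to a homeomorphism $\Phi$ of $\Delta^\circ$ that does not depend on the choice of $\s^*$. The points $\Phi(\rho_j)$ are distinct, so by Lemma~\ref{points} we can choose $\s^*$ with $T_{\s^*}(\Phi(\rho_j))$ within $\varepsilon/2$ of $\pi_j$ for all $j$. Since $T_{\s^*}$ is continuous, the whole schedule succeeds for all large $N$.
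\end{proof}

Call two linear orders \textit{opposed} if some candidate is first in one and last in the other. In a group of two opposed voters, that candidate is tied with all others.

\begin{proof}[Proof of Proposition~\ref{divided}]
For part 1, regard profiles as vectors in $\mathbb{R}^{m!}$, and let $\mathcal C$ be the cone generated by the opposed pairs. Given a linear order with first and last candidates $(x,y)$, choose a third candidate $z$ and linear orders with first and last candidates $(y,z)$ and $(z,x)$. These three are pairwise opposed, so each is a linear combination of opposed pairs. Hence the opposed pairs span $\mathbb{R}^{m!}$. By symmetry, their sum is a positive multiple of $\E$, so $\E$ is in the interior of $\mathcal C$. Thus, if the frequency vector $f$ of $\R$ is close to $\E/m!$, then $f-\E/(2\cdot m!)$ lies in $\mathcal C$. Being rational, it is a nonnegative rational combination of opposed pairs. Clearing denominators partitions a multiple of $\R$ into opposed pairs and at least one copy of $\E$, in which all candidates are tied. The last claim follows from the law of large numbers.

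For part 2, start with $\E$. For each $z\neq a$, add $k$ opposed pairs in which one voter ranks $z$ first and $a$ second, and the other ranks $a$ first and $z$ last. The fraction preferring $a$ to $z$ tends to $\theta_m$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
If there is a majority favorite, then $\R$ is not chaotic by Theorem~\ref{safe}. Suppose a fraction $f>1/2$ of the $n$ voters rank $c$ last. By Lemma~\ref{odds}, every schedule of $N\R$ changes $\ell_c$ by at most $Nn\lambda(1-2f+\lambda/2)$. For large $\tau$ this tends to $-\infty$, so $\R$ is not chaotic at such $\tau$.

Conversely, suppose there is no majority favorite or loser. Since $n$ is odd, each candidate is ranked first by at most $(n-1)/2$ voters, and likewise for last. Let $\R'$ be $2\R$ with one copy of $\E$ removed. It has $n'=2n-6$ voters, and each candidate is ranked first by at most $n-3=n'/2$ of them, and likewise for last.

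We claim that some permutation of the voters of $\R'$ sends each voter to an opposed voter. If not, Hall's theorem gives nonempty sets $I,J$ of voters with $|I|+|J|>n'$ such that no member of $I$ is opposed to a member of $J$. Arrange the linear orders in the cycle $abc,acb,cab,cba,bca,bac$. Neighbors share their first or their last candidate, and two orders fail to be opposed exactly when they are equal or neighbors.

Suppose one of $I,J$ contains only voters with a single ranking $\sigma$. Then the other contains only voters with $\sigma$ or its neighbors. So $|I|+|J|$ is at most the number of voters who share $\sigma$'s first candidate plus the number who share its last, which is at most $n'$. If instead both sets contain at least two rankings, then both contain just the same two neighbors, so $|I|,|J|\leq n'/2$. Either way we have a contradiction.

The permutation splits $2\R'$ into opposed pairs. Since $4\R$ consists of $2\R'$ and two copies of $\E$, the profile $\R$ is divided, and Theorem~\ref{chaos} applies.
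\end{proof}

\subsubsection{Proofs for volume}

The constraint in Theorem~\ref{volume} comes from the following calculation, a counterpart of the volume expansion of multiplicative weights in zero-sum games (see \citealt{cheung2020}).

\begin{lemma}\label{jacobian}
Every NLHF update is a smooth diffeomorphism of $\mathbb{R}^d$ with Jacobian determinant in $(0,1]$.
\end{lemma}

\begin{proof}
By \eqref{coords} and uniqueness, the update is a bijection with smooth inverse $u\mapsto u-\lambda b-\lambda\Gamma p(u)$. The matrix $\Sigma=Dp=\mathrm{diag}(p)-pp^\top$ is positive definite, since the entries of $p$ are positive with sum less than $1$. The inverse therefore has Jacobian determinant $\det(I-\lambda\Sigma^{1/2}\Gamma\Sigma^{1/2})$. This is at least $1$, because the nonzero eigenvalues of a real skew-symmetric matrix come in conjugate imaginary pairs.
\end{proof}

For the converse, we first reduce diffeomorphisms to vector fields.

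\begin{lemma}\label{isotopy}
Let $\varphi$ be a smooth diffeomorphism of $\mathbb{R}^d$ with $0<\det D\varphi\leq1$, and let $Q$ be a compact cube centered at $0$. On $Q$, $\varphi$ is a uniform limit of compositions of forward flows of smooth fields with nonpositive divergence. If $\det D\varphi\equiv1$, the fields can be taken to be divergence-free.
\end{lemma}

\begin{proof}
An orientation-preserving diffeomorphism of $\mathbb{R}^d$ is smoothly isotopic to the identity (\citealt[\S 6]{milnor1965}). Cutting off the velocity field outside a neighborhood of the track of $Q$ gives an isotopy $\Phi_t$, equal to the identity outside a compact set, with $\Phi_0=\id$ and $\Phi_1=\varphi$ on $Q$. Choose a smooth $J:\mathbb{R}^d\to(0,1]$ equal to $\det D\varphi$ on $Q$ and to $1$ outside a compact set, taking $J\equiv1$ if $\det D\varphi\equiv1$.

For a smooth positive function $g$ equal to $1$ outside a compact set, the map
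\[S[g](u)=\Bigl(\int_0^{u_1}g(s,u_2,\dots,u_d)\,ds,\;u_2,\dots,u_d\Bigr)\]
is a diffeomorphism with Jacobian determinant $g$. Let $\Psi_t=\Phi_t\circ S[\det D\Phi_t]^{-1}\circ S[J^t]$. Then $\Psi_0=\id$ and $\det D\Psi_t=J^t$. Also $\Psi_1=\varphi$ on $Q$, since $S[J]$ and $S[\det D\Phi_1]$ agree there. By Liouville's formula, the velocity field $V_t$ of $\Psi_t$ satisfies $(\operatorname{div}V_t)\circ\Psi_t=\log J\leq0$. Freezing $V_t$ on each interval of a fine partition of $[0,1]$ gives the required approximations.
\end{proof}

Let $U$ be the ranking with $o$ alone on top and all other candidates level. Then $b_U=-\one$ and $\Gamma_U=0$, so $T_U$ and $T_{\bar U}$ are the translations by $-\lambda\one$ and $\lambda\one$. Hence $T_\s^{[L]}=T_{U^L\s\bar U^L}$ and $T_\s=T^{[L]}_{\bar U^L\s U^L}$. So a map is weakly $\varepsilon$-attainable on $K$ exactly when it is within $\varepsilon$ on $K$ of $T_\s$ for some balanced schedule $\s$ of weak orders.

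\begin{lemma}\label{contract}
Every smooth field with nonpositive divergence is weakly available.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of smooth functions $f$ such that some field with divergence $-f$ is weakly available. By Lemmas~\ref{saturate} and~\ref{divfree}, every smooth field with that divergence is then weakly available. So we must show that $\mathcal D$ contains all smooth $f\geq0$.

The set $\mathcal D$ is a convex cone. It contains the smooth locally uniform limits of its members, as we see by using the fields $-(\int_0^{u_1}f(s,u_2,\dots,u_d)\,ds)\e_1$. It is also closed under $f\mapsto f\circ\psi$ for every smooth diffeomorphism $\psi$ with $\det D\psi\equiv1$. Indeed, $\psi$ and $\psi^{-1}$ are attainable on compact sets by Lemmas~\ref{divfree} and~\ref{isotopy}, and conjugating the flow of $V$ by $\psi$ gives the flow of a field with divergence $(\operatorname{div}V)\circ\psi$.

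\textit{One contracting field.} Let $\sigma$ be a linear order with $o$ first. Let $V_h(u)=\lambda\Gamma_\sigma p(u-h\lambda\one)$, $Z(u)=\Gamma_\sigma e^u$, and $\eta=\lambda e^{-h\lambda}$. Then $V_h=\eta Z+O(\eta^2)$ in $C^2$ on compact sets as $h\to\infty$. By \eqref{coords}, the balanced schedule $U^{h-1}\sigma U\bar\sigma\bar U^h$ sends $u$ to $u''$, where
\[u'=u+V_h(u')\quad\text{ and }\quad u''=u'-V_h(u'').\]
Since $|V_h|\leq3\lambda$, the points $u'$ and $u''$ stay in a compact set when $u$ does, and hence they are within $O(\eta)$ of $u$. Therefore
\[u''-u=V_h(u')-V_h(u'')=DV_h(u'')V_h(u'')+O(\eta^3)=\eta^2DZ(u)Z(u)+O(\eta^3).\]
By part 1 of Lemma~\ref{saturate} with step $\eta^2$, the field $DZ\,Z$ is weakly available. Since $\operatorname{div}Z=0$ and $\Gamma_\sigma(y,w)=M_\sigma(y,w)=\pm1$ for $y\neq w$, its divergence is
\[\operatorname{tr}\bigl((DZ)^2\bigr)=-\sum_{y\neq w}e^{u_y+u_w}.\]
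Translating $u_3,\dots,u_d$ toward $-\infty$, we conclude that $e^{u_1+u_2}\in\mathcal D$.

\textit{Functions of $u_2,\dots,u_d$.} For a smooth positive $k(u_2,\dots,u_d)$ and $\varepsilon>0$, the diffeomorphism
\[u\mapsto\bigl(\varepsilon u_1+\log k(u_2,\dots,u_d)-u_2/\varepsilon,\;u_2/\varepsilon,\;u_3,\dots,u_d\bigr)\]
has Jacobian determinant $1$, so $e^{\varepsilon u_1}k\in\mathcal D$. Taking limits, $\mathcal D$ contains every smooth nonnegative function of $u_2,\dots,u_d$.

\textit{Products.} Let $r:\mathbb{R}\to\mathbb{R}$ be smooth with $\inf r>0$, let $k\geq0$ be smooth and compactly supported on $\mathbb{R}^{d-1}$, and let $\kappa$ be a smooth compactly supported probability density on $\mathbb{R}$. For each $c\in\mathbb{R}$, the diffeomorphism
\[u\mapsto\Bigl(\int_0^{u_1}r(s)\,ds,\;\frac{u_2-c}{r(u_1)},\;u_3,\dots,u_d\Bigr)\]
has Jacobian determinant $1$. So by the previous step, for each $c$ and $\delta>0$, the integrand on the left below belongs to $\mathcal D$ as a function of $u$:
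\[\int\frac1\delta\,\kappa\Bigl(\frac{u_2-c}{\delta r(u_1)}\Bigr)k(c,u_3,\dots,u_d)\,dc=r(u_1)\int\kappa(s)\,k\bigl(u_2-\delta r(u_1)s,u_3,\dots,u_d\bigr)\,ds.\]
The integral belongs to $\mathcal D$ as a locally uniform limit of Riemann sums. Letting $\delta\to0$ gives $r(u_1)k(u_2,\dots,u_d)\in\mathcal D$, and a further limit allows any smooth $r\geq0$. By a partition of unity in $u_1$, sums of such products approximate every smooth $f\geq0$ locally uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{volume}]
Lemmas~\ref{isotopy} and~\ref{contract} show that 3 implies 2, and clearly 2 implies 1. Finally, suppose compositions $T_n$ of NLHF updates converge locally uniformly to $\varphi$. Let $O$ be an open ball and $K\subseteq\varphi(O)$ a compact set. By Fact~\ref{inverse}, $K\subseteq T_n(O)$ for large $n$, so $\operatorname{vol}(K)\leq\operatorname{vol}(O)$ by Lemma~\ref{jacobian}. Hence $\operatorname{vol}(\varphi(O))\leq\operatorname{vol}(O)$ for every ball $O$, which gives $|\det D\varphi|\leq1$. Each $T_n$ preserves orientation, and the Brouwer degree is stable under uniform approximation, so $\det D\varphi>0$. Thus, 1 implies 3.
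\end{proof}

\end{document}
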